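# A short proof of the error bound for Tikhonov regularization with geometrically beta-mixing observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for learning from dependent data are usually obtained by splitting the sample and then running the exponential moment argument for independent variables. Zou, Chen and Xu used this scheme to bound the excess risk of Tikhonov regularization with stationary, geometrically beta-mixing observations, assuming a bounded Lipschitz loss and hypothesis balls of polynomial metric entropy. In this paper we prove their bound, with the same constants, by a simpler argument. We first derive the tail inequality by choosing well-separated observations one at a time, using only the fact that a nonnegative sum has a nonnegative term. One union bound then gives the error bound. The proof is self-contained and uses no partition of the sample, coupling, moment generating function or concentration result for independent variables.

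## 1. Introduction

Many data sets are recorded over time, and their observations are correlated. Mixing conditions are the usual way to admit such data into learning theory, and several techniques are available for them. Yu (1994) compared alternate blocks of a $\beta$-mixing sequence with independent blocks. Barrera and Gobet (2021) transferred deviation inequalities from independent to $\beta$-mixing samples through the coupling of Berbee (1979). Modha and Masry (1996) split the sample into arithmetic progressions and estimated an exponential moment on each. Steinwart and Christmann (2009) proved an oracle inequality for regularized empirical risk minimization under strong mixing. Agarwal and Duchi (2013) analysed online algorithms on mixing data by martingale inequalities. Each of these routes combines a reduction of the dependence with a classical concentration argument.

Zou et al. (2011, Theorem 3) obtained an explicit bound on the excess risk of Tikhonov regularization. They assume a stationary, geometrically $\beta$-mixing sample, a bounded Lipschitz loss and a polynomial bound on metric entropy. Their proof uses the partition into progressions, which is the most direct earlier route to this bound that we know. Here we reach the same bound without the partition and without the classical concentration argument. A single averaging step replaces both.

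The idea behind this step comes from combinatorial proofs of Chernoff bounds. Schmidt et al. (1995) controlled tails by expectations of products. Impagliazzo and Kabanets (2010) showed that a heavy tail forces some subset of the variables to have a large product moment. Warnke (2017, Theorem 9), following Janson and Ruciński (2004), summed products over tuples of independent variables, lowering the threshold each time the neighbours of a variable are discarded. His argument is the closest to ours, and we take from it the decreasing thresholds and the number of factors. Hązła and Holenstein (2015) applied product moments to expander walks. Saks et al. (2026) applied them to finite Markov chains, and pointed out that the method is not tied to the Markov property.

Our argument differs from Warnke's in two ways. First, it selects a single tuple greedily, so no sum over tuples is needed. Second, it subtracts the thresholds from the variables instead of dividing by them. Every factor then lies in $[0,2]$, and the additive error caused by mixing is absorbed in one line.

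Section 2 fixes the setting. Section 3 proves two probability inequalities, one for a single function and one for the whole hypothesis space. Section 4 deduces the error bound and compares the proofs, and Section 5 concludes.

## 2. Preliminaries

The setting is that of Zou et al. (2011). Let $\{z_i=(x_i,y_i)\}_{i\in\mathbb Z}$ be a stationary process with law $P$. Let $Q$ be the law under which $(z_i)_{i\le0}$ and $(z_i)_{i\ge1}$ keep their distributions but are independent of each other.

**Definition 1** (Vidyasagar, 2003). For an integer $r\ge1$, the $\beta$-mixing coefficient is $\beta(r)=\sup_G|P(G)-Q(G)|$, where $G$ ranges over $\sigma(z_i: i\le0\text{ or }i\ge r)$.

**Assumption 1.** There are $\mu\ge0$ and $0<\alpha<1$ such that $\beta(r)\le\mu\alpha^r$ for all $r\ge1$.

**Remark 1.** Taking $G=A\cap B$ and shifting time gives, for every integer $s$,
$$|P(A\cap B)-P(A)P(B)|\le\mu\alpha^r,\qquad A\in\sigma(z_i:i\le s),\quad B\in\sigma(z_i:i\ge s+r).\tag{1}$$
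This is the only consequence of Assumption 1 that we use.

For the sample $S=(z_1,\dots,z_m)$, put
$$k=\left\lceil\Big(\frac{8m}{\ln(1/\alpha)}\Big)^{1/2}\right\rceil,\qquad n=m^{(\beta)}=\Big\lfloor\frac mk\Big\rfloor,\qquad C=1+\mu e^{-2}.$$
We assume throughout that the effective number of observations $n$ is at least $1$. Since $k^2\ln(1/\alpha)\ge8m\ge8nk$, we have
$$k\le m/n,\qquad \alpha^{k/2}\le e^{-4n}.\tag{2}$$

Let $\mathcal H$ be a set of functions, $\Omega:\mathcal H\to[0,\infty)$ a penalty, and $\ell(f,z)\ge0$ a loss that is measurable in $z$. The risk and the empirical risk are
$$\mathcal E(f)=E\,\ell(f,z_1),\qquad \mathcal E_m(f)=\frac1m\sum_{i=1}^m\ell(f,z_i).$$
We write $\mathcal E(f^*)$ for the least risk over all measurable functions. Given $\lambda>0$, Tikhonov regularization returns
$$f_{S,\lambda}\in\arg\min_{f\in\mathcal H}\{\mathcal E_m(f)+\lambda\Omega(f)\}.\tag{3}$$

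**Definition 2.** Fix any $f_\lambda\in\mathcal H$ that does not depend on $S$. Its regularization error is
$$D(\lambda)=\mathcal E(f_\lambda)-\mathcal E(f^*)+\lambda\Omega(f_\lambda).$$

**Definition 3.** For $B\subseteq\mathcal H$, the covering number $\mathcal N(B,\varepsilon)$ is the least number of $\|\cdot\|_\infty$-balls of radius $\varepsilon$, centred in $B$, that cover $B$.

Fix $\theta\ge1$ and let $B_\Omega(R)=\{f\in\mathcal H:\Omega(f)\le R^\theta\}$. Two conditions are imposed on the hypothesis space and the loss.

(i) There are $C_0,d,p>0$ such that, for all $R,\varepsilon>0$,
$$\mathcal N(B_\Omega(R),\varepsilon)\le\exp\{C_0(R/\varepsilon)^{2d/p}\}.$$

(ii) There are finite $M$ and $L$ such that, for all $f,f'\in\mathcal H$ and all $z$,
$$\ell(f,z)\le M,\qquad|\ell(f,z)-\ell(f',z)|\le L\|f-f'\|_\infty.$$

If $M$ or $L$ is zero, all $f\in\mathcal H$ have the same risk and the error bound is trivial. We therefore take both to be positive.

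## 3. Probability inequalities

We begin with a form of a classical product inequality (Ibragimov, 1962), and include its proof.

**Lemma 1.** *Let Assumption 1 hold, and let $i_1,\dots,i_q$ be integers at pairwise distance at least $k/2$. Suppose that $W_j$ is a measurable function of $z_{i_j}$, with $0\le W_j\le2$ and $EW_j\le1$. Then*
$$E\prod_{j=1}^qW_j\le\prod_{j=1}^qEW_j+q2^q\mu e^{-4n}.$$

**Proof.** Relabel so that $i_1<\dots<i_q$. For $2\le j\le q$, put $V=W_1\cdots W_{j-1}$. By Fubini's theorem, (1) and (2),
$$E[VW_j]-EV\,EW_j=\int_0^{2^{j-1}}\!\!\int_0^2\big(P\{V>v,W_j>w\}-P\{V>v\}P\{W_j>w\}\big)\,dw\,dv\le2^q\mu e^{-4n}.$$
Apply this for $j=q,\dots,2$. Each error is multiplied only by means, which lie in $[0,1]$. $\square$

**Theorem 1.** *Let Assumption 1 hold, let $g$ be measurable with values in $[0,1]$, and put $\bar g=Eg(z_1)$. Then for every $\varepsilon>0$,*
$$P\Big\{\frac1m\sum_{i=1}^mg(z_i)\ge\bar g+\varepsilon\Big\}\le Ce^{-n\varepsilon^2/2}.$$

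**Proof.** Call the event $A$. We may assume $\bar g+\varepsilon\le1$, since otherwise $A$ is empty. Put $q=\lceil n\varepsilon\rceil\le n$ and
$$c_j=\bar g+\varepsilon-j/n\in[\bar g,1],\qquad 0\le j<q.$$
We choose $i_0,\dots,i_{q-1}\in\{1,\dots,m\}$ in turn, at pairwise distance at least $k/2$, so that the variables
$$W_j=1+g(z_{i_j})-c_j\in[0,2],\qquad U_0=\mathbf 1_A,\qquad U_{j+1}=U_jW_j$$
satisfy $EU_{j+1}\ge EU_j$.

Suppose that $j<q$ indices have been chosen. Let $I$ consist of the indices in $\{1,\dots,m\}$ at distance at least $k/2$ from all of them. An open interval of length $k$ contains at most $k$ integers, so $I$ omits at most $jk\le jm/n<m$ indices. Thus $I$ is nonempty. Since $g\le1$, on $A$ we have
$$\sum_{i\in I}g(z_i)\ge m(\bar g+\varepsilon)-jm/n=mc_j\ge|I|\,c_j.$$
As $U_j$ is nonnegative and vanishes outside $A$, it follows that
$$\sum_{i\in I}E\big[U_j\,(g(z_i)-c_j)\big]\ge0.\tag{4}$$
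Let $i_j$ be the index of a nonnegative term. That term equals $EU_{j+1}-EU_j$, as required.

The terms of (4) are numbers, so the chosen indices are not random. Also $EW_j=1-(\varepsilon-j/n)\le1$. Hence Lemma 1 applies and gives
$$P(A)=EU_0\le EU_q\le E\prod_{j<q}W_j\le\prod_{j<q}\Big(1-\Big(\varepsilon-\frac jn\Big)\Big)+q2^q\mu e^{-4n}.$$
The last product is at most $e^{-n\varepsilon^2/2}$, because $1-x\le e^{-x}$ and
$$\sum_{j<q}\Big(\varepsilon-\frac jn\Big)=q\Big(\varepsilon-\frac{q-1}{2n}\Big)\ge n\varepsilon\cdot\frac\varepsilon2.$$
Finally $q2^q\le4^n\le e^{3n/2}$, so the remaining term is at most $\mu e^{-2n}e^{-n/2}\le\mu e^{-2}e^{-n\varepsilon^2/2}$. $\square$

**Remark 2.** Applying Theorem 1 to $\ell(f,\cdot)/M$ and to $1-\ell(f,\cdot)/M$ recovers Theorem 1 of Zou et al. (2011), with the same constants.

The second inequality uses the standard covering argument (Cucker and Smale, 2002). We keep the penalty on the right-hand side, which makes the inequality valid on all of $\mathcal H$.

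**Theorem 2.** *Let Assumption 1 and conditions (i) and (ii) hold. For $\lambda,\tau>0$, put $R=(M/\lambda)^{1/\theta}$ and*
$$\eta=\max\left\{M\Big(\frac\tau n\Big)^{1/2},\ \Big[\frac{C_0(LR)^{2d/p}M^2}{n}\Big]^{p/(2p+2d)}\right\}.$$
*Then, outside an event of probability at most $Ce^{-\tau}$,*
$$\mathcal E(f)\le\mathcal E_m(f)+\lambda\Omega(f)+4\eta\qquad\text{for all }f\in\mathcal H.\tag{5}$$

**Proof.** If $f\notin B_\Omega(R)$, then $\lambda\Omega(f)>M\ge\mathcal E(f)$, so (5) holds for every sample.

To treat $B_\Omega(R)$, put $a=n\eta^2/M^2$. The two entries in the definition of $\eta$ give
$$a\ge\tau,\qquad a\ge C_0(LR/\eta)^{2d/p}.$$
By (i), at most $e^a$ balls of radius $\eta/L$ cover $B_\Omega(R)$. For each centre $h$, apply Theorem 1 with $g=1-\ell(h,\cdot)/M$ and $\varepsilon=2\eta/M$. Outside an event of probability at most $e^a\cdot Ce^{-2a}\le Ce^{-\tau}$, every centre satisfies $\mathcal E(h)\le\mathcal E_m(h)+2\eta$. For $f$ in the ball with centre $h$, condition (ii) then gives
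$$\mathcal E(f)\le\mathcal E(h)+\eta\le\mathcal E_m(h)+3\eta\le\mathcal E_m(f)+4\eta.\qquad\square$$

## 4. Estimates of the error bound

We can now prove the main theorem of Zou et al. (2011).

**Theorem 3.** *Let the stationary sequence $\{z_i\}$ satisfy Assumption 1, let conditions (i) and (ii) hold, and suppose $m^{(\beta)}\ge1$. Then for any $\lambda,t>0$, with probability at least $1-e^{-t}$, every minimizer in (3) satisfies*
$$\mathcal E(f_{S,\lambda})-\mathcal E(f^*)\le M\sqrt{\frac{2(\ln(2C)+t)}{m^{(\beta)}}}+\varepsilon''(m,t)+D(\lambda),\tag{6}$$
*where*
$$\varepsilon''(m,t)=\max\left\{4M\Big[\frac{\ln(2C)+t}{m^{(\beta)}}\Big]^{1/2},\ 4\Big[\frac{C_0\,[L(M/\lambda)^{1/\theta}]^{2d/p}M^2}{m^{(\beta)}}\Big]^{p/(2p+2d)}\right\}.$$

**Proof.** Take $\tau=\ln(2C)+t$ in Theorem 2, so that $Ce^{-\tau}=e^{-t}/2$ and $4\eta=\varepsilon''(m,t)$. Theorem 1, with $g=\ell(f_\lambda,\cdot)/M$ and $\varepsilon=\sqrt{2\tau/n}$, shows that
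$$\mathcal E_m(f_\lambda)\le\mathcal E(f_\lambda)+M\sqrt{2\tau/n}\tag{7}$$
outside an event of probability at most $e^{-t}/2$. So (5) and (7) hold together with probability at least $1-e^{-t}$. In that case (5), (3) and (7) give, in turn,
$$\begin{aligned}
\mathcal E(f_{S,\lambda})&\le\mathcal E_m(f_{S,\lambda})+\lambda\Omega(f_{S,\lambda})+4\eta\\
&\le\mathcal E_m(f_\lambda)+\lambda\Omega(f_\lambda)+4\eta\\
&\le\mathcal E(f_\lambda)+\lambda\Omega(f_\lambda)+M\sqrt{2\tau/n}+4\eta.
\end{aligned}$$
Subtracting $\mathcal E(f^*)$ yields (6). $\square$

**Remark 3.** Inequality (6) is inequality (11) of Zou et al. (2011), obtained under slightly weaker hypotheses.

(a) Their conditions $t\ge1$ and $m^{(\beta)}\ge18(\ln(2C)+t)$ are not needed. Dropping the second is only a convenience, since the right-hand side of (6) exceeds $M$ when it fails.

(b) Their proof uses $0\in\mathcal H$ and $\Omega(0)=0$ to place $f_{S,\lambda}$ in a ball. Theorem 2 makes this step unnecessary.

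(c) Mixing enters only through (1). The theorem therefore holds unchanged for stationary sequences whose strong mixing coefficients are at most $\mu\alpha^r$.

Consistency follows when $\lambda$ does not decrease too quickly.

**Corollary 1.** *Let Assumption 1 and conditions (i) and (ii) hold. Suppose that $\lambda=\lambda(m)$ satisfies $D(\lambda)\to0$ and $\lambda^{2d/(\theta p)}\sqrt m\to\infty$. Then, for any measurable choice of minimizers, $\mathcal E(f_{S,\lambda})\to\mathcal E(f^*)$ in probability.*

**Proof.** The ratio $m^{(\beta)}/\sqrt m$ tends to a positive constant. So for each fixed $t$ the right-hand side of (6) tends to $0$. The left-hand side is nonnegative, and $t$ is arbitrary. $\square$

**Remark 4.** We compare the argument with the earlier ones.

First, the proof of Zou et al. (2011) contains the following steps, none of which occurs here:

- a partition of the sample into progressions of two different lengths;
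- Jensen's inequality, to recombine the progressions;
- the lemma of Hoeffding (1963) on moment generating functions;
- Markov's inequality, with an exponential parameter chosen under a constraint imposed by the mixing error;
- a lemma on the positive root of $x^s-c_1x^q-c_2$;
- an a priori bound on the minimizer.

The averaging step (4) replaces the first four, and this is the main simplification. The way Theorem 2 is stated removes the last two. The two proofs share a product inequality and a covering argument, both proved in full above.

Second, a proof by independent blocks or by coupling can be made brief by quoting a comparison lemma and Hoeffding's inequality. When written out with the usual proofs of those results, it contains a partition, the comparison, the exponential moment argument and a recombination of the pieces, in addition to the covering. Here the independent case is never treated separately, and the tail bound rests only on Fubini's theorem, averaging and $1-x\le e^{-x}$.

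## 5. Conclusions

We have given a self-contained proof of the error bound of Zou et al. (2011) for Tikhonov regularization, with its original constants. It applies to stationary, geometrically $\beta$-mixing samples, bounded Lipschitz losses and hypothesis balls of polynomial metric entropy. Its main step bounds the probability of a large deviation by the expectation of one product over well-separated observations, which mixing controls directly.

The rate in (6) is the original one, and we do not claim that it is optimal. Merlevède et al. (2009) proved, by a much more elaborate argument, a tail inequality under geometric strong mixing whose effective sample size is $m$ up to logarithmic factors. It would be interesting to know whether a selection argument can reach that order.

## References

Agarwal, A., Duchi, J.C., 2013. The generalization ability of online algorithms for dependent data. IEEE Trans. Inform. Theory 59, 573–587.

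Barrera, D., Gobet, E., 2021. Generalization bounds for nonparametric regression with β-mixing samples. arXiv:2108.00997.

Berbee, H.C.P., 1979. Random Walks with Stationary Increments and Renewal Theory. Mathematical Centre Tracts 112, Amsterdam.

Cucker, F., Smale, S., 2002. On the mathematical foundations of learning. Bull. Amer. Math. Soc. 39, 1–49.

Hązła, J., Holenstein, T., 2015. Upper tail estimates with combinatorial proofs. In: Proc. STACS. arXiv:1405.2349.

Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13–30.

Ibragimov, I.A., 1962. Some limit theorems for stationary processes. Theory Probab. Appl. 7, 349–382.

Impagliazzo, R., Kabanets, V., 2010. Constructive proofs of concentration bounds. In: Proc. APPROX-RANDOM, pp. 617–631.

Janson, S., Ruciński, A., 2004. The deletion method for upper tail estimates. Combinatorica 24, 615–640.

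Merlevède, F., Peligrad, M., Rio, E., 2009. Bernstein inequality and moderate deviations under strong mixing conditions. IMS Collections 5, 273–292.

Modha, D.S., Masry, E., 1996. Minimum complexity regression estimation with weakly dependent observations. IEEE Trans. Inform. Theory 42, 2133–2145.

Saks, M., Srinivasan, A., Valieva, R., 2026. Concentration from product moments via an additional element of randomness. arXiv:2608.04125.

Schmidt, J.P., Siegel, A., Srinivasan, A., 1995. Chernoff–Hoeffding bounds for applications with limited independence. SIAM J. Discrete Math. 8, 223–250.

Steinwart, I., Christmann, A., 2009. Fast learning from non-i.i.d. observations. In: Advances in Neural Information Processing Systems 22, pp. 1768–1776.

Vidyasagar, M., 2003. Learning and Generalization with Applications to Neural Networks, second ed. Springer, London.

Warnke, L., 2017. Upper tails for arithmetic progressions in random subsets. Israel J. Math. 221, 317–365. arXiv:1612.08559.

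Yu, B., 1994. Rates of convergence for empirical processes of stationary mixing sequences. Ann. Probab. 22, 94–116.

Zou, B., Chen, R., Xu, Z., 2011. Learning performance of Tikhonov regularization algorithm with geometrically beta-mixing observations. J. Statist. Plann. Inference 141, 1077–1087.
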